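# A Short Proof of the Consistency of Penalized Convex Regression Under a Full-Support Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalized convex regression estimator fits a convex function to noisy values of a convex $f_*:(0,1)^d\to\mathbb{R}$ by least squares, with a quadratic penalty on the subgradients. Lim (2021) showed that it converges to $f_*$ almost surely, uniformly on compact sets, and that its subgradients converge in the same sense when $f_*$ is differentiable. We give a short, self-contained proof of both results. As in that paper, the data are iid, the errors have mean zero and finite variance, the subgradients of $f_*$ are square integrable, and the penalty weight tends to zero. We also assume that the design has full support. The original proof uses this condition without listing it, and we show that it cannot be dropped. Our proof needs no covering numbers, no estimate of the noise cross term, and no conversion of empirical error into uniform error.

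**Keywords:** convex regression, penalized least squares, strong consistency

## 1. Introduction

Suppose that a convex function $f_*:(0,1)^d\to\mathbb{R}$ is to be recovered from observations

$$Y_i=f_*(X_i)+\varepsilon_i,\qquad 1\le i\le n.$$

The design points $X_i$ are independent and identically distributed (iid), and the errors $\varepsilon_i$ are iid with mean zero and variance $\sigma^2<\infty$. Given a weight $\lambda_n\ge0$, penalized convex regression chooses values $f_i\in\mathbb{R}$ and slopes $\xi_i\in\mathbb{R}^d$ by solving

$$\begin{aligned}\text{Minimize}\quad&\frac1n\sum_{i=1}^n(Y_i-f_i)^2+\frac{\lambda_n}{n}\sum_{i=1}^n\|\xi_i\|^2\\ \text{Subject to}\quad&f_j\ge f_i+\xi_i^T(X_j-X_i),\quad 1\le i,j\le n;\end{aligned}\tag{1}$$

see Chen et al. (2020). The choice $\lambda_n=0$ gives ordinary convex regression. Its consistency is due to Hanson and Pledger (1976) for $d=1$, and to Seijo and Sen (2011) and Lim and Glynn (2012) for general $d$. Lim (2021) treats all sequences $\lambda_n\to0$.

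Lim's proof, which is close in outline to the earlier multivariate ones, has three main parts.

1. It bounds the fitted function and its Lipschitz constant on compact sets, by appeal to two lemmas of Seijo and Sen (2011) and to Roberts and Varberg (1974).
2. It controls the empirical inner product of the noise with the estimation error. This takes an $\epsilon$-net from Bronshtein (1976) in the interior and a separate estimate near the boundary.
3. It partitions the domain to turn a small empirical error into a small uniform error.

The purpose of this paper is to simplify that argument. We obtain all the bounds in the first part from a single subgradient inequality, (6) below. We replace the second and third parts by one passage to the limit. Because the squared loss is nonnegative, observations outside a compact set can be discarded without estimating their contribution. It follows that every limit of the fitted functions has prediction risk at most $\sigma^2$, and $f_*$ is the only continuous function with so small a risk.

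This one-sided strategy goes back to Wald (1949), and subsequence arguments are familiar in shape-constrained estimation; see Groeneboom et al. (2001) and Dümbgen et al. (2011). The work closest in method is Royset and Wets (2018), who replace entropy bounds by a law of large numbers for random lower semicontinuous functions. Their regression result (Corollary 3.6) concerns cluster points in the Attouch–Wets distance. It assumes a closed, equi-semicontinuous class with a common one-sided bound at some point, and (1) imposes no such bound. Here the necessary compactness is proved directly, and the ordinary strong law of large numbers (SLLN) suffices.

Parts of our argument also have antecedents in the earlier proofs. Step 2 corresponds to Step 3 of Lim (2021), and control of a convex function through points near the corners of a box appears in Seijo and Sen (2011). The passage from functions to subgradients is classical; compare Theorems 24.5 and 25.7 of Rockafellar (1970).

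Section 2 fixes notation, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Notation and Definitions

Write $D=(0,1)^d$, $K_\delta=[\delta,1-\delta]^d$ and $t_+=\max(t,0)$, and let $\|\cdot\|$ be the Euclidean norm. The sets $K_\delta$ shrink as $\delta$ grows, so it is enough to consider $0<\delta<1/2$.

For a convex $f:D\to\mathbb{R}$, the set $\partial f(x)$ of subgradients at $x$ consists of the vectors $\xi$ with $f(z)\ge f(x)+\xi^T(z-x)$ for all $z\in D$. Such an $f$ is continuous and has a subgradient at every point. If it is differentiable on $D$, then $\partial f(x)=\{\nabla f(x)\}$ and $\nabla f$ is continuous (Rockafellar (1970), Theorems 10.1, 23.4 and 25.1 and Corollary 25.5.1).

Let $C_c$ be the space of continuous functions on $D\times\mathbb{R}$ that vanish outside a compact subset of $D\times\mathbb{R}$. It is separable in the supremum norm. A *cutoff* is a member of $C_c$ with values in $[0,1]$. The indicator of any open subset of $D\times\mathbb{R}$ is the limit of an increasing sequence of cutoffs.

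We use the Arzelà–Ascoli theorem in the following form. If a sequence of functions on $D$ is uniformly bounded and uniformly Lipschitz on each $K_\delta$, then some subsequence converges, uniformly on each $K_\delta$, to a continuous function on $D$.

## 3. Main Results

We first record that the estimator exists.

**Proposition 1** *Problem (1) has a solution for every $\lambda_n\ge0$.*

*Proof.* A quadratic function that is bounded below on a nonempty polyhedron attains its infimum there (Frank and Wolfe (1956)). □

Let $(\hat f_1,\dots,\hat f_n,\hat\xi_1,\dots,\hat\xi_n)$ be any solution. (The slopes need not be unique when $\lambda_n=0$.) The estimator is the convex function

$$\hat g_n(x)=\max_{1\le i\le n}\{\hat f_i+\hat\xi_i^T(x-X_i)\},\qquad x\in D.\tag{2}$$

The constraints in (1) give $\hat g_n(X_i)=\hat f_i$. Among the following assumptions, A1–A5 are those of Lim (2021).

**A0.** $\mathbb{P}(X_1\in B)>0$ for every nonempty open $B\subset D$.

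**A1.** The weights $\lambda_n$ are nonnegative and tend to zero.

**A2.** The $X_i$ are iid with values in $D$.

**A3.** Conditionally on the design sequence, the $\varepsilon_i$ are iid with mean zero and finite variance.

**A4.** $f_*$ is convex, and $s(x)=\sup_{\xi\in\partial f_*(x)}\|\xi\|^2$ satisfies $\mathbb{E}[s(X_1)]<\infty$.

**A5.** $f_*$ is differentiable at every point of $D$.

**Theorem 1** *Under A0–A4, with probability one, for every $\delta\in(0,1/2)$,*

$$\sup_{x\in K_\delta}|\hat g_n(x)-f_*(x)|\to0\quad\text{as }n\to\infty.$$

**Theorem 2** *Under A0–A5, with probability one, for every $\delta\in(0,1/2)$,*

$$\sup_{x\in K_\delta}\ \sup_{\xi\in\partial\hat g_n(x)}\|\xi-\nabla f_*(x)\|\to0\quad\text{as }n\to\infty.$$

Lim (2021) does not list A0, but Step 3 of the proof there divides by $\mathbb{P}(X_1\in A)$ for an arbitrary set $A$ with nonempty interior. The condition is explicit in the later work of Liao et al. (2024). It does not require $X_1$ to have a density, and it excludes only those designs for which the theorems would be false.

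**Proposition 2** *Suppose that A2 and A3 hold and A0 fails. For any estimator computed from the data, each of the conclusions of Theorems 1 and 2 fails for some $f_*$ satisfying A4 and A5.*

## 4. Proofs of the Main Results

### 4.1 Proof of Theorem 1

The conditional error law in A3 equals the unconditional one, since both are the limit of the empirical law of the $\varepsilon_i$. Thus the errors are independent of the design, and the pairs $(X_i,Y_i)$ are iid. Let $P$ be their law, and let $P_n$ be the empirical law of the first $n$ pairs.

By the SLLN, there is an event of probability one on which $\frac1n\sum_{i=1}^n\varepsilon_i^2\to\sigma^2$, $\frac1n\sum_{i=1}^ns(X_i)\to\mathbb{E}[s(X_1)]$, and

$$\int\psi\,dP_n\to\int\psi\,dP\qquad\text{for all }\psi\in C_c.\tag{3}$$

To get (3), apply the SLLN to a countable dense subset of $C_c$ and approximate uniformly, as in Varadarajan (1958). Fix a sample path in this event. The four steps below are deterministic.

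**Step 1: The empirical risk is asymptotically at most $\sigma^2$.** The values $f_i=f_*(X_i)$, together with any slopes $\xi_i\in\partial f_*(X_i)$, are feasible for (1). Since the penalty is nonnegative and $\lambda_n\to0$,

$$R_n:=\int(y-\hat g_n(x))^2\,dP_n\ \le\ \frac1n\sum_{i=1}^n\varepsilon_i^2+\frac{\lambda_n}{n}\sum_{i=1}^ns(X_i)\ \longrightarrow\ \sigma^2.\tag{4}$$

**Step 2: For each nonempty open $B\subset D$, the sequence $m_n=\inf_B|\hat g_n|$ is bounded.** By A0, there is a cutoff $\varphi$ with $\int\varphi\,dP>0$ that vanishes outside $B\times[-T,T]$ for some $T$. Wherever $\varphi(x,y)>0$, we have $|y-\hat g_n(x)|\ge(m_n-T)_+$. Hence

$$(m_n-T)_+^2\int\varphi\,dP_n\le R_n.\tag{5}$$

The integral has a positive limit by (3), and $R_n$ is bounded by (4). So $m_n$ is bounded.

**Step 3: The $\hat g_n$ are uniformly bounded and uniformly Lipschitz on each $K_\delta$.** Call a product of $d$ intervals a *corner* if each factor is $(0,\delta/2)$ or $(1-\delta/2,1)$. By Step 2, there is an $M$ such that every $\hat g_n$ takes a value in $[-M,M]$ somewhere in $K_\delta$ and somewhere in each of the $2^d$ corners.

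Let $x\in K_\delta$ and $\xi\in\partial\hat g_n(x)$. Take the corner whose $k$th factor is $(1-\delta/2,1)$ exactly when the coordinate $\xi^{(k)}$ is nonnegative, and choose $z$ in it with $\hat g_n(z)\le M$. Then $\xi^T(z-x)\ge\frac\delta2\sum_k|\xi^{(k)}|\ge\frac\delta2\|\xi\|$, so the subgradient inequality gives

$$\hat g_n(x)+\frac\delta2\|\xi\|\le M\qquad\text{for all }x\in K_\delta,\ \xi\in\partial\hat g_n(x).\tag{6}$$

Apply (6) first at a point of $K_\delta$ where $\hat g_n\ge-M$. A subgradient there has norm at most $4M/\delta$, so its supporting plane shows that $\hat g_n\ge-M'$ throughout $D$, where $M'=M+4M\sqrt d/\delta$. Inserting this lower bound into (6) yields

$$-M'\le\hat g_n(x)\le M,\qquad\|\xi\|\le L:=2(M+M')/\delta$$

for all $n$, all $x\in K_\delta$ and all $\xi\in\partial\hat g_n(x)$. In particular, $\hat g_n(x)-\hat g_n(x')\le\xi^T(x-x')\le L\|x-x'\|$ for $x,x'\in K_\delta$.

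**Step 4: Every subsequential limit is $f_*$.** By Step 3 and the Arzelà–Ascoli theorem, every subsequence of $(\hat g_n)$ has a further subsequence that converges, uniformly on each $K_\delta$, to a continuous function $g$. It suffices to show that $g=f_*$.

Let $\varphi$ be a cutoff. Along the chosen subsequence, $\varphi(x,y)(y-\hat g_n(x))^2$ converges uniformly to $\varphi(x,y)(y-g(x))^2$, which belongs to $C_c$. By (3), (4) and $\varphi\le1$,

$$\int\varphi(x,y)(y-g(x))^2\,dP=\lim\int\varphi(x,y)(y-\hat g_n(x))^2\,dP_n\le\sigma^2.$$

Let $\varphi\uparrow1$. Monotone convergence gives

$$\sigma^2\ge\int(y-g(x))^2\,dP=\sigma^2+\int(f_*(x)-g(x))^2\,dP,$$

where the equality follows by conditioning on $x$. Thus the open set $\{g\ne f_*\}$ has probability zero under the law of $X_1$. By A0, it is empty. □

### 4.2 Proof of Theorem 2

Fix $\delta$ and $0<h\le\delta/2$, and put

$$\Delta_n=\sup_{K_{\delta/2}}|\hat g_n-f_*|,\qquad w(h)=\sup\{\|\nabla f_*(z)-\nabla f_*(z')\|:z,z'\in K_{\delta/2},\ \|z-z'\|\le h\}.$$

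Let $x\in K_\delta$, let $\xi\in\partial\hat g_n(x)$, and let $v$ be a unit vector. The subgradient inequalities for $\hat g_n$ at $x$ and for $f_*$ at $x+hv\in K_{\delta/2}$ give

$$h\,\xi^Tv\le\hat g_n(x+hv)-\hat g_n(x)\le f_*(x+hv)-f_*(x)+2\Delta_n\le h\,\nabla f_*(x+hv)^Tv+2\Delta_n.$$

Subtract $h\nabla f_*(x)^Tv$, divide by $h$, and maximize over $v$ to obtain

$$\|\xi-\nabla f_*(x)\|\le w(h)+2\Delta_n/h.$$

The right side does not depend on $x$ or $\xi$. On the event of Theorem 1 it tends to $w(h)$ as $n\to\infty$. Finally, $w(h)\to0$ as $h\downarrow0$, because $\nabla f_*$ is uniformly continuous on $K_{\delta/2}$. □

### 4.3 Proof of Proposition 2

Take a nonempty open $B\subset D$ with $\mathbb{P}(X_1\in B)=0$, and a smooth function $b\not\equiv0$ with compact support in $B$. For small $c>0$, both $\|x\|^2$ and $\|x\|^2+c\,b(x)$ have positive definite Hessians and bounded gradients on $D$. Both therefore satisfy A4 and A5.

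With the same $X_i$ and $\varepsilon_i$, the two functions generate identical data almost surely, and hence identical estimates. For small $\delta$, however, they differ somewhere on $K_\delta$, and so do their gradients. Neither conclusion can then hold for both functions. □

## 5. Conclusions

Under A0–A4, strong consistency of penalized convex regression follows from the SLLN, inequality (6), and the Arzelà–Ascoli theorem. Under A5, one further inequality gives consistency of the subgradients.

The program (1) enters only in Step 1. Under the same assumptions on the data and on $f_*$, both theorems therefore hold for any convex estimators $\hat g_n:D\to\mathbb{R}$ whose empirical risks satisfy $\limsup_n R_n\le\sigma^2$ almost surely. This includes estimators built through (2) from feasible points of (1) whose optimality gaps tend to zero. The argument is qualitative and gives no rate of convergence.
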